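# Bayesian Regression on Principal Components with Decreasing Prior Variances in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal prior with decreasing variances requires a ranking of the covariates. We study the prior that assigns the same variances in a uniformly random order, and compare it with the prior that is told the correct order. We obtain a finite sample risk formula for its Bayes estimator and its posterior. The formula holds for every coefficient vector and every variance sequence whose effective dimension is at least one and small relative to the number of covariates. It shows that forgetting the correct order can improve the estimator. For variances $k^{-\gamma}$, $\gamma>1$, and $n$ principal components, the risk at a fixed sparse vector falls by a factor of order $(\log n)^{1/\gamma}$, while the posterior becomes wider. For polynomially decaying coefficients, knowing the order helps, to first order, only when the prior has exactly the right exponent. The estimator is also asymptotically minimax, with the exact constant, over the corresponding weak $\ell_q$ balls of every fixed radius.

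*AMS subject classifications:* Primary 62C10; secondary 62C20, 62J05.

*Key words and phrases:* PCA regression; decreasing variance prior; permutation mixture; posterior risk; exact asymptotics.

## 1 Introduction

### 1.1 Motivation

Lee and Oh (2010) predicted Korean summer precipitation by regressing it on the principal components of climate model output. One of their priors gives the $k$th coefficient a normal distribution whose variance decreases in $k$. They proved consistency when the variances decay faster than $k^{-2}$. They nevertheless advised against this prior, because the order of importance of the components is rarely known. In their simulation the estimator failed once the true coefficients were randomly permuted, and they concluded that variable selection is needed.

A Bayesian who does not know the order can put a prior on it. This suggests a question: "If the variances are permuted at random too, how much is lost against a statistician who knows the correct order?" One expects to pay a logarithmic factor for the search. In the sparse setting of Lee and Oh, with polynomially decaying variances, the posterior does pay such a factor. The Bayes estimator gains one.

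Three lines of earlier work are close to this question. The first treats Gaussian priors in a given order, for which rates are well understood [Zhao (2000); Knapik, van der Vaart and van Zanten (2011)].

The second treats priors with independently drawn variances [van der Pas, Kleijn and van der Vaart (2014); van der Pas, Salomond and Schmidt-Hieber (2016)]. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) show that a random permutation can often be replaced by independent draws. Their results concern data generated from the permuted parameters, under boundedness conditions. Our variances are unbounded relative to the noise, and the truth is arbitrary. The replacement can then change even the order of the risk (Remark 5).

The third gives oracle inequalities for exponentially weighted linear estimators [Leung and Barron (2006); Dalalyan and Salmon (2012)]. These use tempered weights and charge an entropy term on top of the risk of the best candidate, so they cannot detect a gain over it. We know of no earlier risk analysis of the prior considered here.

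### 1.2 PCA Regression with a Shuffled Prior

Consider a normal linear model with $n$ observations, known error variance $\sigma^2$ and a design of rank $p\le n$. Lee and Oh (2010) reduce estimation of its mean to estimation of $\eta$ from $t_n\sim N(\eta,\sigma^2I_p/n)$ under squared Euclidean loss. We put $Y=\sqrt n\,t_n/\sigma$ and $\theta=\sqrt n\,\eta/\sigma$, so that
$$Y=\theta+Z,\qquad Z\sim N(0,I_p).$$
All risks below are therefore in units of $\sigma^2/n$. We write $\theta$ for the true vector, $|\theta_{(1)}|\ge\dots\ge|\theta_{(p)}|$ for its ordered entries, and $\vartheta$ for the random parameter.

Let $0<\alpha_1\le\alpha_2\le\cdots$. The *shuffled prior* draws a uniform permutation $\rho$ of $\{1,\dots,p\}$ and then independent $\vartheta_i\sim N(0,n/\alpha_{\rho(i)})$. We say that coordinate $i$ occupies *slot* $\rho(i)$. Put
$$a_k=\frac n{n+\alpha_k},\qquad b_k=1-a_k,\qquad A_i=a_{\rho(i)},\qquad x_i=\frac{Y_i^2}2 .$$
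The posterior is
$$P(\rho\mid Y)\propto\exp\Big(\sum_iA_ix_i\Big),\qquad \vartheta_i\mid\rho,Y\sim N(A_iY_i,A_i).\tag{1}$$
The Bayes estimator is $m=E(\vartheta\mid Y)$. Its risk and the risk of the posterior are
$$R=E\|m-\theta\|^2,\qquad Q=E\|\vartheta-\theta\|^2,$$
where $Y$ follows the true model and $(\rho,\vartheta)$ follows (1).

The *ordered prior* gives slot $k$ to the coordinate of $\theta_{(k)}$. Its two risks are
$$R^\circ=\sum_k\big(a_k^2+b_k^2\theta_{(k)}^2\big),\qquad Q^\circ=R^\circ+d,\qquad\text{where } d=\sum_ka_k .$$
No other fixed order has smaller risks. We call $d$ the effective dimension.

### 1.3 Methodologies and Main Results

The normalizing constant in (1) is a permanent, and we never evaluate it. Stein's identity turns $R$ into an expectation that is linear in the posterior of $\rho$. We then compare permutations that differ by one exchange.

Section 2 states the resulting formula. Section 3 derives from it a consistency criterion, the comparison with the ordered prior, and exact minimaxity. Section 4 contains the proofs.

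## 2 Risk under the Shuffled Prior

Let
$$\tau=\sqrt{2\log(p/d)},\qquad N=\#\{i:|\theta_i|>\tau/2\},\qquad g(z)=\frac{ze^{-z^2/2}}{\int_0^ze^{-y^2/2}\,dy}.$$
The function $g$ decreases from $1$ to $0$. For $t>0$ define
$$V(t)=\sum_ka_k\,g(t\sqrt{b_k}),\qquad W(t)=\sum_k\Big\{a_k+\frac{a_k^2}{b_k}\big(1-g(t\sqrt{b_k})\big)\Big\},$$
$$S(t)=\sum_{k:\,a_k\theta_{(k)}^2>t^2}b_k^2\theta_{(k)}^2+\sum_{k:\,a_k\theta_{(k)}^2\le t^2}\theta_{(k)}^2 .$$
Thus $V$ is decreasing, while $W$ and $S$ are nondecreasing.

**Theorem 1.** Let $0<\epsilon<1/2$ and $\tau_\pm=(1\pm\epsilon)\tau$. There are $c,C>0$, depending only on $\epsilon$, such that the following hold for every variance sequence with $1\le d\le p/C$ and every $\theta\in\mathbb R^p$.

(a) With $\Delta=\epsilon\{V(\tau_-)+S(\tau_+)\}+CN+de^{-c\tau}$,
$$V(\tau_+)+S(\tau_-)-\Delta\le R\le V(\tau_-)+S(\tau_+)+\Delta .$$

(b) The risk of the posterior satisfies
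$$(1-\epsilon)\{W(\tau)+S(\tau_-)\}-C\tau^2N\le Q\le(1+\epsilon)\{W(\tau)+S(\tau_+)\}+CN .$$

**Remark 1.** Roughly, $R\approx V(\tau)+S(\tau)$, up to a bounded error for each large coefficient. The term $S$ contains the cost of not knowing the order. The $k$th largest coefficient has the same squared bias as under the ordered prior if $a_k\theta_{(k)}^2>\tau^2$, and it is lost otherwise.

**Remark 2.** The term $V$ contains the benefit. Under the ordered prior, slot $k$ passes noise $a_k^2$ to the estimator. Under the shuffled prior it passes about $a_kg(\tau\sqrt{b_k})$, which is small unless $n/\alpha_k$ is at least of order $\tau^2$. A variance that no signal claims is spread by the posterior over many null coordinates, and their errors average out.

## 3 Regression with and without a Known Order

In this section the sequence $(\alpha_k)$ is fixed and $n\to\infty$. The positions of the coefficients are arbitrary and may change with $n$.

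### 3.1 Consistency

**Theorem 2.** Suppose $\liminf p/n>0$ and $|\eta_{(k)}|\le w_k$ for a fixed square summable sequence $(w_k)$. The following are equivalent: (a) $Q/n\to0$; (b) $R/n\to0$; (c) $\alpha_k/k\to\infty$.

**Remark 3.** For consistency in $L_2$, neither the known order nor growth faster than $k^2$ in Theorem 2 of Lee and Oh (2010) is needed.

### 3.2 Sparse Coefficients

For $\gamma>1$ put
$$c_0=\int_0^\infty\frac{du}{(1+u^\gamma)^2},\qquad c_1=\int_0^\infty g(u^{\gamma/2})\,du,\qquad c_2=\int_0^\infty\frac{1-g(u^{\gamma/2})}{u^\gamma}\,du .$$

**Theorem 3.** Suppose $\eta$ has $r$ nonzero entries, with $r$ and their values fixed, and $p/d\to\infty$.

(a) If $\alpha_k/k^\gamma$ is nondecreasing for some $\gamma>1$, then $\limsup R/R^\circ\le1$.

(b) If $\alpha_k=k^\gamma$ with $\gamma>1$, then
$$R^\circ\sim c_0\,n^{1/\gamma},\qquad R\sim c_1\,n^{1/\gamma}\tau^{-2/\gamma},\qquad Q\sim c_2\,n^{1/\gamma}\tau^{2-2/\gamma}.$$
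In particular $R/R^\circ\to0$ and $Q/Q^\circ\to\infty$.

(c) If $\alpha_k=e^k$, then $R\sim R^\circ\sim\log n$ and $Q\sim\frac13\tau^2\log n$.

**Remark 4.** In (b), adding irrelevant components increases $\tau$ and so improves the estimator. For $p=n$, the cubic and exponential sequences give errors of order $n^{-2/3}(\log n)^{-1/3}$ and $n^{-1}\log n$ for $\eta$. These are the two decay rates that failed in the simulation of Lee and Oh. Both errors are below the bound they obtained for their selection prior, which is $n^{-1/2}$ up to logarithms. We do not claim an improvement on selection priors that adapt to the sparsity level [Castillo and van der Vaart (2012)]. For some selection priors, a gap between the posterior and its mean was found by Castillo and Mismer (2018).

**Remark 5.** Take $\alpha_k=e^k$, $p=n$ and $\eta=0$. If the variances are drawn with replacement, the risk of the Bayes estimator is bounded, as we show in Section 4.3. Without replacement it is asymptotic to $\log n$.

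### 3.3 Decaying Coefficients

Here $p=n$ and $\alpha_k=k^\gamma$ with $\gamma>1$, so that $\tau^2\sim2(1-1/\gamma)\log n$.

**Theorem 4.** Suppose $|\eta_{(k)}|=\sigma Mk^{-\lambda/2}$ with $M>0$ and $\lambda>1$. Then
$$\frac R{R^\circ}\sim\begin{cases}(c_1/c_0)\,\tau^{-2/\gamma},&\lambda>\gamma,\\[2pt] c_3\,\tau^{2-2/\gamma},&\lambda=\gamma,\\[2pt] 1,&\lambda<\gamma,\end{cases}\qquad c_3=\frac{M^{2/\gamma}}{\gamma-1}\Big/\int_0^\infty\frac{1+M^2u^\gamma}{(1+u^\gamma)^2}\,du .$$

**Remark 6.** Within this family, the correct order has first order value only when the prior also has the correct exponent. The next theorem shows that the logarithmic loss in that case is unavoidable in the minimax sense.

**Theorem 5.** Let $\Theta_M=\{\eta:|\eta_{(k)}|\le\sigma Mk^{-\gamma/2}\text{ for all }k\}$. For every fixed $M>0$,
$$\sup_{\Theta_M}R\sim\inf_{\hat\theta}\sup_{\Theta_M}E\|\hat\theta-\theta\|^2\sim\frac\gamma{\gamma-1}(M^2n)^{1/\gamma}\tau^{2-2/\gamma}.$$

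**Remark 7.** The prior does not depend on $M$ and has no random scale parameter.

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 1

Put $\delta=\epsilon/20$, $t_\pm=(1\pm\delta)\tau$ and $L=\tau^2/2$, so that $p=de^L$. Positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences. We assume throughout that $\tau$ is large in terms of $\epsilon$.

By symmetry we may suppose that the *large* coordinates, those with $|\theta_i|>\tau/2$, are $1,\dots,N$. The others are *small*. Put
$$s=\sum_{i>N}\theta_i^2,\qquad R_i=E(m_i-\theta_i)^2,\qquad Q_i=E(\vartheta_i-\theta_i)^2 .$$
Exchanging the slots of coordinates $i$ and $j$ multiplies the posterior probability of $\rho$ by
$$\exp\{(A_j-A_i)(x_i-x_j)\}.\tag{2}$$

We use six lemmas. The first applies the identity of Stein (1981) to a mixture of linear estimators, as in Leung and Barron (2006).

**Lemma 1.** For every $i$,
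$$R_i=E\{A_i-A_i(1-A_i)Y_i^2\}+\theta_i^2-\theta_iEm_i,\tag{3}$$
$$Q_i=E\{A_i+A_i^2Y_i^2\}+\theta_i^2-2\theta_iEm_i,\tag{4}$$
$$E(1-A_i)^2Y_i^2-1\le R_i\le Q_i\le(1+\delta)E(1-A_i)^2Y_i^2+C.\tag{5}$$

*Proof.* By (1), $m_i=Y_iE(A_i\mid Y)$ and
$$\partial_im_i=E(A_i\mid Y)+Y_i^2\operatorname{Var}(A_i\mid Y).\tag{6}$$
Stein's identity gives $E(Y_i-\theta_i)m_i=E\{A_i+A_i^2Y_i^2-m_i^2\}$. Solving for $Em_i^2$ gives (3).

Next, $Q_i=EA_i+E(A_iY_i-\theta_i)^2$, which is (4). The last inequality in (5) follows because $A_iY_i-\theta_i=Z_i-(1-A_i)Y_i$. The middle one is Jensen's inequality. The first follows from (6) and $R_i=E(Y_i-m_i)^2+2E\partial_im_i-1$. □

**Lemma 2.** For $k\le p/2$, $P(\rho(i)=k\mid Y)\le2e^{a_kx_i}/p$. For small $i$, $0\le\theta_iEm_i\le e^{-cL}\theta_i^2$.

*Proof.* For $l\ge k$, exchanging the occupants of slots $k$ and $l$ maps $\{\rho(i)=k\}$ bijectively onto $\{\rho(i)=l\}$. By (2) it multiplies probabilities by at least $e^{-a_kx_i}$. Summing over $l$ proves the first claim.

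Since $a_k\le2d/p$ for $k>p/2$, it follows that $E(A_i\mid Y)\le\min(1,4e^{x_i-L})$. Now $m_i$ is odd in $Y_i$ and has the sign of $Y_i$. For $y,h\ge0$ the standard normal density satisfies $0\le\phi(y-h)-\phi(y+h)\le2hy\,\phi(y-h)$. Therefore
$$0\le\theta_iEm_i\le2\theta_i^2\int_0^\infty y^2\min(1,4e^{y^2/2-L})\,\phi(y-|\theta_i|)\,dy .$$
Splitting the integral at $3\tau/4$ finishes the proof. □

Define
$$\Xi=\sum_{j>N}Y_j^2\,1\{Y_j^2>(1+\delta/2)\tau^2\},\qquad\Lambda=e^{-L}\sum_{j>N}e^{x_j}1\{|Y_j|\le t_+\}.$$

**Lemma 3.** Let $h$ vanish outside $[0,t_+]$ and satisfy $|h(y)|\le e^{y^2/2}$. For small $i$,
$$|Eh(|Y_i|)-Eh(|Z_i|)|\le\theta_i^2e^{0.9L}.\tag{7}$$
Moreover, $E\Xi\le e^{-cL}(d+s)$ and $E\Lambda\le2\tau d+s$.

*Proof.* The density of $|Y_i|$ is $2\phi(y)\cosh(\theta_iy)e^{-\theta_i^2/2}$. As $\cosh z-1\le z^2e^{|z|}/2$, it differs from $2\phi(y)$ by at most
$$\theta_i^2\{\phi(y)+y^2\phi(y-|\theta_i|)\}.\tag{8}$$
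For $y\le t_+$ we have $|\theta_i|y-\theta_i^2/2\le(3/4+\delta)L$. This proves (7), and the bound on $E\Lambda$ follows.

In $E\Xi$, the density $2\phi$ contributes at most $Cp\tau e^{-(1+\delta/2)L}$. The corrections (8) contribute at most $se^{-cL}$. □

The next two lemmas concern
$$J=\sum_{i\le N}(1-A_i)^2Y_i^2 .$$
In their proofs we condition on $Y$ and relabel the large coordinates so that $|Y_1|\ge\dots\ge|Y_N|$. Let $S_Y(t)$ be the function $S(t)$ computed from $(Y_1,\dots,Y_N,0,\dots,0)$. Put
$$K(u)=\#\{k:b_k\le u\},\qquad k(t)=\#\{k\le N:a_kY_k^2>t^2\},$$
$$T_j=\sum_{j<i\le N}Y_i^2,\qquad H(u)=\sum_{i\le N}Y_i^2\,1\{1-A_i>u\}.$$
Both $K(u)$ and $k(t)$ count initial segments of indices, and
$$J=\int_0^12uH(u)\,du,\qquad S_Y(t)=\int_0^12u\,T_{K(u)\wedge k(t)}\,du.\tag{9}$$

**Lemma 4.** $EJ\ge(1-\delta)^2ES_Y(t_-)-N$.

*Proof.* Fix $u\le1-\delta$. Write $\kappa=k(t_-)$ and $K=K(u)$, so that $K\le d/\delta\le p/2$. We claim that
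$$E\{H(u)\mid Y\}\ge T_{K\wedge\kappa}-N.\tag{10}$$
This is immediate if $K\le\kappa$ or $\kappa=N$. Otherwise $a_{\kappa+1}\ge\delta$ and $a_{\kappa+1}x_{\kappa+1}\le(1-\delta)L$. Hence $Y_i^2\le\tau^2/\delta$ for $\kappa<i\le N$.

Classify the large coordinates $i$ with $\rho(i)\le K$ into four groups, of sizes $n_{11},n_{12},n_{21},n_{22}$. The first subscript is $1$ when $i\le\kappa$, and the second is $1$ when $\rho(i)\le\kappa$. Their total number is at most $\kappa+n_{22}+\min(n_{12},n_{21})$. Therefore
$$H(u)\ge T_\kappa-\frac{\tau^2}\delta\big(n_{22}+\sqrt{n_{12}n_{21}}\big).$$
Lemma 2 gives $E(n_{22}\mid Y)\le2NKe^{(1-\delta)L}/p\le CNe^{-\delta L}$.

Exchanging a coordinate of type $12$ with one of type $21$ produces types $11$ and $22$. By (2) this does not decrease the probability, and the map is injective on permutations with a marked pair. Thus
$$E(n_{12}n_{21}\mid Y)\le E(n_{11}n_{22}\mid Y)\le CN^2e^{-\delta L}.$$
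This proves (10). Integrate it against $2u\,du$ over $(0,1-\delta)$, and use that $T_{K(u)\wedge\kappa}$ is nonincreasing in $u$. □

**Lemma 5.** $EJ\le(1-\delta)^{-3}ES_Y(t_+)+CN+e^{-c\tau}(d+s)$.

*Proof.* Fix $u\in(0,1)$ and let $\kappa=K((1-\delta)u)\wedge k(t_+)$. Put $\mathcal U=\{i\le\kappa:1-A_i>u\}$. No member of $\mathcal U$ occupies one of the first $\kappa$ slots. We can therefore choose an injection $w$ from $\mathcal U$ into $\{j>\kappa:\rho(j)\le\kappa\}$, and
$$H(u)\le T_\kappa+\sum_{i\in\mathcal U}\big(Y_i^2-Y_{w(i)}^21\{w(i)\le N\}\big).\tag{11}$$
We divide the sum into three parts.

First take the $i$ with $Y_{w(i)}^2\ge(1-\delta)Y_i^2$. Those with $w(i)$ large contribute at most $\delta T_\kappa/(1-\delta)$. Those with $w(i)$ small contribute at most $2\Xi$, because $|Y_i|>t_+$ and $(1-\delta)t_+^2>(1+\delta/2)\tau^2$.

Next take the remaining $i$ with $u|Y_i|\le1$. After integration against $2u\,du$, these contribute at most $N$.

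Call the other members of $\mathcal U$ *bad*. For $z=t_+,t_++1,\dots$, let $U_z$ count the bad $i$ with $z\le|Y_i|<z+1$. It vanishes unless $u>1/(z+1)$, which we now assume.

If $i$ and $i'$ are both counted by $U_z$, then $j=w(i')$ has $\rho(j)\le\kappa$ and $x_j\le(1-\delta/2)x_i$. There are $U_z^2$ such pairs $(i,j)$. Exchanging their slots and using (2), we get
$$E(U_z^2\mid Y)\le E\Big\{\sum_i\sum_je^{-(A_i-A_j)(x_i-x_j)}\,\Big|\,Y\Big\}.\tag{12}$$
Here $i$ satisfies $i\le\kappa$, $\rho(i)\le\kappa$ and $z\le|Y_i|<z+1$, while $j$ satisfies $1-A_j>u$ and $x_j\le(1-\delta/2)x_i$.

For these pairs,
$$A_i-A_j\ge\delta u,\qquad A_i\ge\delta,\qquad A_ix_i\ge a_\kappa x_\kappa>(1+\delta)^2L .$$
The first inequality shows that every term of (12) is at most $e^{-cz}$. At most $N+\Xi+2d/\delta^2$ indices $j$ are large, or are small with $|Y_j|>t_+$, or have $A_j>\delta^2/2$. For every other $j$,
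$$(A_i-A_j)(x_i-x_j)\ge(1-\delta/2)A_ix_i-x_j\ge L-x_j+\delta^2z^2/4,$$
where we used $L\le(1-\delta)A_ix_i$. These other $j$ thus contribute at most $e^{-cz}\Lambda$ for each $i$. It follows that
$$E(U_z^2\mid Y)\le Ce^{-cz}N(N+d+\Xi+\Lambda).$$
By the Cauchy–Schwarz inequality, the bad terms of (11) have conditional expectation at most
$$\sum_z(z+1)^2E(U_z\mid Y)\le e^{-c\tau}(N+d+\Xi+\Lambda),$$
uniformly in $u$.

Finally, (9) and a change of variable give $\int_0^12uT_\kappa\,du\le(1-\delta)^{-2}S_Y(t_+)$. Integrate (11) and apply Lemma 3. □

We turn to the small coordinates. Let $\iota(k)$ be the occupant of slot $k$, and let $\mathcal M=\{i>N:|Y_i|\le t_+\}$. Put
$$\mu_k(t)=\frac{\int_0^ty^2e^{-b_ky^2/2}\,dy}{\int_0^te^{-b_ky^2/2}\,dy}.$$
Integration by parts gives $1-b_k\mu_k(t)=g(t\sqrt{b_k})$. The function $\mu_k(t)$ increases in $t$, and rescaling to $[0,1]$ shows that $\mu_k(t)/t^2$ decreases.

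**Lemma 6.** Let $D_k=E[\{Y_{\iota(k)}^2-\mu_k(t_-)\}1\{\iota(k)\in\mathcal M\}]$ and $\omega=e^{-cL}\{1+(s+N)/d\}$. For every $k$,
$$-\omega\le D_k\le(1+3\delta)\{\mu_k(t_+)-\mu_k(t_-)\}+\omega .$$

*Proof.* We absorb powers of $\tau$ into $\omega$ by decreasing $c$. Put $\psi(y)=y^2-\mu_k(t_-)$. Call slot $l$ *low* if $a_l\le e^{-\delta L/2}$. Let $F$ consist of the members of $\mathcal M$ that occupy slot $k$ or a low slot. Then
$$|\mathcal M\setminus F|\le de^{\delta L/2}.\tag{13}$$

Condition on $Y$, on $F$, and on the restriction of $\rho$ to the complement of $F$. This determines whether $\iota(k)\in\mathcal M$; suppose it is. For $i,j\in F$, (2) shows that the ratio of the conditional probabilities of $\iota(k)=i$ and $\iota(k)=j$ is $e^{a_k(x_i-x_j)}$, up to a factor $\exp(\pm\tau^2e^{-\delta L/2})$. The conditional mean of $\psi(Y_{\iota(k)})$ is therefore within $e^{-cL}$ of
$$q=\frac{\sum_{i\in F}e^{a_kx_i}\psi(Y_i)}{\sum_{i\in F}e^{a_kx_i}},\qquad|q|\le t_+^2 .$$

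Let $I_\pm=E[e^{a_kZ_1^2/2}1\{|Z_1|\le t_\pm\}]$. Then $1/2\le I_\pm\le t_+$ and $I_+/I_-\le t_+/t_-\le1+3\delta$. With all sums over small coordinates, put
$$X_0=\sum_{|Y_i|\le t_-}e^{a_kx_i},\qquad X_1=\sum_{|Y_i|\le t_-}e^{a_kx_i}\psi(Y_i),\qquad X_2=\sum_{t_-<|Y_i|\le t_+}e^{a_kx_i}\psi(Y_i).$$
A coordinate with $\theta_i=0$ contributes $I_-$, $0$ and $I_+\{\mu_k(t_+)-\mu_k(t_-)\}$ to their respective means.

The summands are independent, and $e^{a_kx_i}\le e^{(1-\delta)L}$ in $X_0$ and $X_1$. These two sums thus have variances at most $\tau^4e^{(1-\delta)L}EX_0$. Using (7) for the means, and $e^L\le p$, we obtain
$$E|X_0-pI_-|+E|X_1|\le p\omega,\qquad EX_2\le pI_+\{\mu_k(t_+)-\mu_k(t_-)\}+p\omega .$$

By (13), restricting $X_0$ and $X_1$ to $F$ changes them by at most $\tau^2pe^{-\delta L/2}$. The terms of $X_2$ are nonnegative. Hence there is $\zeta=\zeta(Y)\ge0$, with $E\zeta\le\omega$, such that the numerator of $q$ lies in $[-p\zeta,\,p\zeta+X_2]$ and its denominator is at least $p(I_--\zeta)$. Treating the two signs of $q$ separately gives
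$$-(1+t_+^2)\zeta\le I_-q\le X_2/p+(1+t_+^2)\zeta .$$
The left side is nonpositive and the right side is nonnegative. We may therefore multiply $q$ by $1\{\iota(k)\in\mathcal M\}$ and take expectations. □

*Proof of Theorem 1.* Consider the small coordinates first. In (3) and (4), Lemma 2 controls the terms $\theta_iEm_i$. Small coordinates outside $\mathcal M$ contribute $O(E\Xi)$ to the expectations in braces. Summing the rest by slots, we obtain respectively
$$\sum_ka_k\big\{g(t_-\sqrt{b_k})P(\iota(k)\in\mathcal M)-b_kD_k\big\},$$
$$\sum_k\big\{(a_k+a_k^2\mu_k(t_-))P(\iota(k)\in\mathcal M)+a_k^2D_k\big\}.$$
Also $\sum_kP(\iota(k)\notin\mathcal M)\le N+E\Xi$. With $\mathcal E=CN+e^{-cL}(d+s)$, Lemmas 3 and 6 give
$$V(t_+)-3\delta V(t_-)-\mathcal E\le\sum_{i>N}R_i-s\le V(t_-)+\mathcal E,\tag{14}$$
$$W(t_-)-C\tau^2N-\mathcal E\le\sum_{i>N}Q_i-s\le(1+3\delta)W(t_+)+\mathcal E.\tag{15}$$

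For the large coordinates we must replace $S_Y$ by $S-s$. For $y\ge0$, let $f_{k,t}(y)=b_ky$ if $a_ky^2>t^2$, and $f_{k,t}(y)=y$ otherwise. If $t'\ge(1+\delta)t$, then
$$f_{k,t}(y)\le f_{k,t'}(y')+|y-y'|/\delta\qquad(y,y'\ge0).$$
The only case needing comment is $\sqrt{a_k}\,y\le t<t'<\sqrt{a_k}\,y'$, where $y'-y\ge\delta y$.

Sorting absolute values does not increase Euclidean distance, and $E\sum_{i\le N}Z_i^2=N$. Applying the last inequality in both directions gives
$$ES_Y(t_+)\le(1+\delta)\{S(\tau_+)-s\}+CN,\qquad S(\tau_-)-s\le(1+\delta)ES_Y(t_-)+CN .$$
Together with (5) and Lemmas 4 and 5, this yields
$$(1-6\delta)\{S(\tau_-)-s\}-CN\le\sum_{i\le N}R_i\le\sum_{i\le N}Q_i\le(1+6\delta)\{S(\tau_+)-s\}+CN+e^{-c\tau}(d+s).$$
Adding (14) proves (a), since $s\le S(\tau_-)$. Adding (15) proves (b), since $W\ge d$, $W(t_+)\le(1+\delta)^2W(\tau)$ and $W(t_-)\ge(1-\delta)^2W(\tau)$. □

### 4.2 Proof of Theorem 2

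Since $R\le Q$, (a) implies (b).

By (6), $E\,Z^T(m-\theta)\ge d$, so $R\ge d^2/p$. Suppose $\alpha_k/k$ is bounded along a subsequence. For such $k$ choose $n=O(k)$ with $p\ge k$. Then $d\ge ka_k$ is of order $n$, and (b) fails. Thus (b) implies (c).

Under (c), $d\le hn+n\cdot n/(n+\alpha_{\lceil hn\rceil})$ for every $h>0$, so $d=o(n)$. Also $d\to\infty$. Hence $\tau\to\infty$, $W(\tau)\le d(1+\tau^2)=o(n)$ and $N\le4\|\theta\|^2/\tau^2=o(n)$.

For each fixed $k$, the $k$th term of $S(\tau_+)$ is at most $b_k^2\theta_{(k)}^2+\tau_+^2/a_k=o(n)$. It is also at most $nw_k^2/\sigma^2$. Dominated convergence gives $S(\tau_+)=o(n)$, and Theorem 1(b) gives (a). □

### 4.3 Proof of Theorem 3

Here and in Section 4.4, constants may depend on the fixed parameters. Each application of Theorem 1 ends by letting $\epsilon\downarrow0$.

Let $K=\#\{k\ge1:\alpha_k\le n\}$. In all three parts $K\to\infty$. Since $d\ge\min(p,K)/2$, we have $p/K\to\infty$. As $\tau^2\le2\log n$, eventually $N=r$ and $S(\tau_\pm)=O(1/n)$.

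(a) For $k>K$ we have $\alpha_k\ge n\{k/(K+1)\}^\gamma$. Thus $d\le CK$, while $\sum a_k^2\ge K/4$. For any $h\in(0,1)$, separating the slots with $b_k\le h$ gives
$$V(\tau_-)\le(1-h)^{-1}\sum_ka_k^2+d\,g(\tau_-\sqrt h).$$
The last term is $o(K)$. Apply Theorem 1(a) and let $h\downarrow0$.

(b) Now $K\sim n^{1/\gamma}$. Riemann sums give $d\asymp K$ and $\sum a_k^2\sim c_0K$. For $t\asymp\tau$ write $k=u(n/t^2)^{1/\gamma}$, so that
$$t^2b_k=\frac{u^\gamma}{1+u^\gamma/t^2}.$$
For $k\le K$ the summand of $V(t)$ is at most $g(u^{\gamma/2}/\sqrt2)$. The other summands total at most $d\,g(t/\sqrt2)$. Also $a_k^2\mu_k(t)\le t^2\min(1,u^{-\gamma})$. Dominated convergence gives
$$V(t)\sim c_1Kt^{-2/\gamma},\qquad W(t)\sim c_2Kt^{2-2/\gamma}.\tag{16}$$
Both $N$ and $de^{-c\tau}$ are $o(K\tau^{-2/\gamma})$, so Theorem 1 proves the claim.

(c) Here $d\sim\sum a_k^2\sim\log n$. For $t\asymp\tau$, we have $t^2b_k\to0$ uniformly over $k\le\log n-2\log\log n$. For these $k$, $g(t\sqrt{b_k})\to1$ and $\mu_k(t)\sim t^2/3$. For all $k$, $g\le1$ and $\mu_k(t)\le t^2/3$. Thus $V(t)\sim\log n$ and $W(t)\sim\frac13t^2\log n$, and Theorem 1 applies. □

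*Proof of Remark 5.* Identities (6) and (3) remain valid when the variances are drawn independently. Put $\ell(y)=p^{-1}\sum_k\sqrt{b_k}\,e^{a_ky^2/2}$ and $z_k=y\sqrt{b_k}$. By (3) and integration by parts, the risk at zero is
$$2\sum_ka_k\int_0^\infty\frac{(1-z_k^2)\sqrt{b_k}\,\phi(z_k)}{\ell(y)}\,dy=2\int_0^\infty\sum_ka_kz_k\phi(z_k)\frac{\ell'(y)}{\ell(y)^2}\,dy .$$
The sum on the right is bounded uniformly in $y$ and $n$. Indeed, $z_k$ grows geometrically while $e^k\le n$, and the remaining $a_k$ have a bounded sum. Finally, $\int_0^\infty\ell'/\ell^2=1/\ell(0)\le(1-d/p)^{-1}$. □

### 4.4 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $K=n^{1/\gamma}$. We have $\theta_{(k)}^2=M^2nk^{-\lambda}$, $V\le d\asymp K$ and $N=O(n^{1/\lambda})$. Let $B=\sum b_k^2\theta_{(k)}^2$, and take $t\asymp\tau$.

Suppose $\lambda>\gamma$. Since $b_k\le\min\{1,(k/K)^\gamma\}$, we have $B=O\{(nK^{1-\lambda}+n^{-1})\log n\}$. Since $a_k\ge1/2$ for $k\le K$,
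$$S(t)\le B+\sum_k\min(\theta_{(k)}^2,2t^2)+\sum_{k>K}\theta_{(k)}^2\le B+Ct^2n^{1/\lambda}+CnK^{1-\lambda}.$$
So $B$, $S(t)$ and $N$ are smaller than $K$ by a power of $n$. Theorem 1 and (16) give the first case.

Suppose $\lambda=\gamma$. A Riemann sum gives $R^\circ\sim K\int_0^\infty(1+M^2u^\gamma)(1+u^\gamma)^{-2}du$. The last index with $a_k\theta_{(k)}^2>t^2$ is $k_*\sim K(M/t)^{2/\gamma}$. Hence
$$S(t)=\sum_{k>k_*}\theta_{(k)}^2+O(K)\sim\frac{k_*t^2}{\gamma-1}.$$
This is of larger order than $K$, and the second case follows.

Suppose $\lambda<\gamma$. Then $B\asymp nK^{1-\lambda}$, which is of larger order than both $K$ and $n^{1/\lambda}$. For every fixed $h>1$, eventually $a_k\theta_{(k)}^2>t^2$ for all $k\le hK$. Therefore
$$0\le S(t)-B\le\sum_{k>hK}\theta_{(k)}^2\le Ch^{1-\lambda}B .$$
Letting $h\to\infty$ gives $R\sim B\sim R^\circ$. □

*Proof of Theorem 5.* We use the following result [Johnstone (1994); see also Abramovich et al. (2006)]. Let $0<q<2$ and $\log^5p\le\nu\le p^{1-h}$ for a fixed $h>0$. The minimax risk over $\{\theta:|\theta_{(k)}|\le(\nu/k)^{1/q}\text{ for all }k\}$ is asymptotic to
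$$\frac2{2-q}\,\nu\,\{2\log(p/\nu)\}^{1-q/2}.$$
Taking $q=2/\gamma$ and $\nu=(M^2n)^{1/\gamma}$ gives the second equivalence of the theorem.

On $\Theta_M$ we have $b_k\theta_{(k)}^2\le M^2a_k$. Thus $\sum b_k^2\theta_{(k)}^2\le M^2d$, and $a_k\theta_{(k)}^2\le t^2$ implies $\theta_{(k)}^2\le t^2+M^2$. Uniformly on $\Theta_M$,
$$S(\tau_+)\le M^2d+\sum_k\min(M^2nk^{-\gamma},\tau_+^2+M^2)\sim\frac\gamma{\gamma-1}\,\nu\,\tau_+^{2-2/\gamma}.$$
The quantities $V$, $N$ and $d$ are all $O(n^{1/\gamma})$. Theorem 1(a) now gives the matching upper bound. □

## References

[1] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** 584–653.

[2] Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.* **12** 3953–4001.

[3] Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* **40** 2069–2101.

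[4] Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

[5] Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium*, 266–275. IMS.

[6] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[7] Johnstone, I. M. (1994). Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V*, 303–326. Springer, New York.

[8] Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

[9] Lee, J. and Oh, H.-S. (2010). Bayesian regression based on principal components for high dimensional data. Manuscript, Seoul National University.

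[10] Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

[11] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[12] van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.* **8** 2585–2618.

[13] van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electron. J. Stat.* **10** 976–1000.

[14] Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28** 532–552.
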